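\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{mydef}{Definition}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{An exponential quantum advantage for independent component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent component analysis (ICA) recovers independent sources from their linear mixtures. This paper shows that ICA has an unconditional exponential quantum advantage when the input is a quantum sample, the state whose amplitude is the square root of the joint density. Our first algorithm separates, to accuracy $\epsilon$, every one of $m$ standardized sources that has infidelity at least $\Delta$ with all Gaussians. It uses $(mK/\epsilon\Delta)^{O(K^2)}$ copies and operations, where $K$ bounds the source densities on most of their mass. It needs no smoothness, cumulant gap, higher moment or condition number, and the input may have infinite energy. Our second algorithm is efficient only in copies, but removes $K$: for sources of bounded kurtosis encoded with $b$ qubits per signal, $\mathrm{poly}(m,b,1/\epsilon,1/\Delta)$ copies suffice. In contrast, there are two-source problems that are solved with $O(1)$ quantum samples but require $\Omega(2^{b/2})$ classical samples, and $\Omega(2^{b/6})$ quantum queries to a stored data set of any size. The proofs rest on two rigidity theorems for pure states that need no energy constraint.
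\end{abstract}
\maketitle

\section{Introduction}

Independent component analysis (ICA) is the standard model of blind source separation. One observes $x=As$, where the entries of $s$ are independent and $A$ is unknown, and one wants $s$. The problem is identifiable as soon as at most one source is Gaussian \cite{Comon}. Algorithms with guarantees ask for more. They need the non-Gaussianity to be visible in a smooth statistic, typically a cumulant of low order \cite{FJK,GVX,AGNR}. Some such requirement is unavoidable, since a density can be far from every Gaussian while its samples look Gaussian for an arbitrarily long time.

Xu, Xue, Chen, Wu and Guo \cite{Xu} sought an exponential quantum speedup for ICA. They estimate a variant of the kernel contrast of Ref.~\cite{BJ} from quantum queries to a table of samples, at a cost polylogarithmic in the length of the table. In closing they propose another input, an oracle preparing $\sum_x\sqrt{f(x)}|x\rangle$ for the density $f$ of a signal, and suggest that it could give a quadratic saving in samples.

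We take up this proposal for the joint density of the signals, and for the whole separation problem. The saving turns out to be exponential. For bounded source densities, a polynomial-time algorithm separates every non-Gaussian source, however fine the scale on which it differs from a Gaussian. For densities with no such bound, a number of copies polynomial in the number of qubits still suffices. Classical samples, and quantum queries to a table of them, can be exponentially weaker.

The reason is that independent sources correspond to unentangled \emph{pure} states. Fine structure of a density becomes coarse structure in the momentum of its quantum sample. A probability distribution can imitate a Gaussian to any order. We prove that a nonnegative wave function of bounded height cannot do so in phase space, unless it is close to a Gaussian.

Quantum samples go back to Refs.~\cite{BshJ,ATS}. They give no asymptotic saving in distribution-free PAC learning \cite{AdW}, while Fourier sampling makes them powerful for periodic problems such as learning with errors \cite{GKZ}. Our inputs need not have any periodicity. In optical language they are Gaussian-entanglable states. Zhao et al.\ \cite{Zhao} learn such states from polynomially many copies under an energy constraint, in exponential time in general. Iosue et al.\ \cite{Iosue} obtain polynomial time for Fock inputs, at a cost polynomial in the photon number. The energy of a quantum sample includes the Fisher information of the density, which is infinite in our separating examples, so these results do not apply to them. Exact and energy-constrained quantum Darmois--Skitovich theorems appear in Refs.~\cite{ZZ,Cuesta}. Recent tests of Gaussianity need no energy bound \cite{Briet,Rad}, and agnostic tomography finds the nearest Gaussian state \cite{Aru}, but neither task involves finding a hidden product structure.

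We borrow several tools. Diagonalizing Hessians of the logarithm of a characteristic function is due to Yeredor \cite{Yer} and to Goyal, Vempala and Xiao \cite{GVX}. Chen and Bickel \cite{CB} observed that whitening can work without moments. The Fisher information matrix was used for projection pursuit in Ref.~\cite{HL}. Partial swaps were used to locate unentanglement in Ref.~\cite{BGW}.

Section~\ref{s2} describes the model. Section~\ref{s3} states the results and presents the algorithms. Section~\ref{s4} proves the lower bounds, and Section~\ref{s5} concludes. The remaining proofs are in the appendices.

\section{Independent component analysis: model and input}\label{s2}

\subsection{ICA}

\begin{mydef}[ICA]
Let $s_1,\dots,s_m$, $m\ge2$, be independent, with densities $f_i$, mean $0$ and variance $1$. Let $x=As$ with $A$ real and invertible. A vector $w$ \emph{$\epsilon$-separates} source $i$ if the squared correlation of $w^Tx$ and $s_i$ is at least $1-\epsilon^2$.
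\end{mydef}
Equivalently, the angle between $A^Tw$ and the $i$-th axis has sine at most $\epsilon$. We measure non-Gaussianity by
\begin{equation}
\Delta(f)=1-\sup_{g\ \text{Gaussian density}}\Big(\int\sqrt{fg}\Big)^2 .
\end{equation}
This is at least the squared total variation distance from $f$ to the Gaussians.

A source has \emph{height} $K\ge1$ if $\Pr[f_i(s_i)>K]\le1/8$. A density bounded by $K$ has height $K$, and every density has some finite height. For each interval $I$, height $K$ gives
\begin{equation}\label{anti}
\Pr[s_i\in I]\le 1/8+K|I|.
\end{equation}
Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Quantum samples}

Put $\phi_i=\sqrt{f_i}$. The \emph{quantum sample} of $x$ is the unit vector
\begin{equation}
\psi(x)=|\det A|^{-1/2}\prod_{i}\phi_i\big((A^{-1}x)_i\big)\in L^2(\R^m).
\end{equation}
Let $X$ and $P=-i\nabla$ be position and momentum. Measuring $X$ returns a classical sample. Measuring $P$ returns $A^{-T}\Pi$, where the $\Pi_i$ are independent with densities $|\hat\phi_i|^2$. Each $\Pi_i$ is symmetric, since $\phi_i$ is real, but it need not have any moments. The Weyl characteristic function of one source is
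\begin{equation}\label{chi}
\chi_i(u,v)=\langle\phi_i|e^{i(uX+vP)}|\phi_i\rangle=\int\phi_i(x-v/2)\,\phi_i(x+v/2)\,e^{iux}\,dx .
\end{equation}

To pass to qubits, divide a cube centered at the origin into $2^{mb}$ equal cells. A \emph{$\xi$-accurate $b$-bit encoding} is a unit vector $\tilde\psi$, constant on cells and zero outside the cube, with $\|\tilde\psi-\psi\|\le\xi$. It is a state of $mb$ qubits. Every instance has such encodings for large $b$. Running an $n$-copy algorithm on $\tilde\psi$ changes its success probability by at most $n\xi$.

Our first algorithm uses three single-copy measurements: $X$, $P$, and the Hadamard test of $e^{i(u\cdot X+v\cdot P)}$. On a refined and padded grid these are a readout, a quantum Fourier transform, and a controlled addition with a phase. We count these measurements and operations on real numbers at unit cost, and treat eigendecomposition as a polynomial-time primitive.

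\section{Quantum algorithms for ICA}\label{s3}

\subsection{Main results}

\begin{mypro}[Source separation]\label{pro}
Given $0<\epsilon,\Delta\le1/10$, output a list of vectors that $\epsilon$-separate distinct sources, including every source with $\Delta(f_i)\ge\Delta$.
\end{mypro}

\begin{mythe}\label{t1}
If all sources have height $K$, Algorithm 1 solves Problem~\ref{pro} with probability at least $0.9$, using
\[
\big(mK/\epsilon\Delta\big)^{O(K^2)}
\]
copies of $\psi$ and operations.
\end{mythe}
Nothing else is assumed about $A$ or the densities, which may be equal, discontinuous, and indistinguishable from a Gaussian by any given number of moments. The height can be dropped if only copies are counted.

\begin{mythe}\label{t2}
Suppose that $\E s_i^4\le\kappa$ for all $i$, where $\kappa\ge3$, that at most one source has $\Delta(f_i)<\Delta$, and that $A$ has condition number at most $2^b$. Let $\xi=c\Delta\epsilon^4/(\kappa m^2)$. Then Problem~\ref{pro} can be solved with probability $0.9$ from $b^3\,\mathrm{poly}(m,\kappa,1/\epsilon,1/\Delta,\log b)$ copies of any $\xi$-accurate $b$-bit encoding.
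\end{mythe}

\begin{mythe}\label{t3}
Fix $m=2$, $K=1$, $\kappa=8$, $\Delta=1/50$, $\epsilon=1/10$ and any $\xi>0$. For every large $b$ there is a family of instances that satisfy the hypotheses of both theorems and have $\xi$-accurate $b$-bit encodings, on which solving Problem~\ref{pro} with probability $2/3$ requires
\begin{enumerate}
\item[(a)] $\Omega_\xi(2^{b/2})$ classical samples, even of infinite precision;
\item[(b)] $\Omega_\xi(2^{b/6})$ quantum queries to a table of independent samples, whatever its length.
\end{enumerate}
\end{mythe}
For a small constant $\xi$, Theorem~\ref{t1} solves this family with $O(1)$ copies of a $2b$-qubit state. Letting $b$ grow shows that no finite number of classical samples achieves the guarantee of Theorem~\ref{t1}.

Algorithm 1 uses large constants $C_0,C_2$ and the parameters
\begin{equation}
L=\Big\lceil\frac{C_0mK}{\epsilon\Delta}\Big\rceil,\qquad \eta=L^{-\lceil C_2K^2\rceil}\le L^{-20},\qquad N=\eta^{-40},\qquad \varsigma=\frac{\eta}{L^2},\qquad \gamma=\frac{\eta}{10m}.
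\end{equation}

\medskip\noindent\textbf{Algorithm 1: Separation from quantum samples.}
\begin{enumerate}
\item Measure $X$ on $N$ copies and $P$ on $N$ others, obtaining $x_j$ and $p_j$. Compute
\[
T=\Big(\frac1N\sum_jx_jx_j^T\Big)^{-1/2},\qquad J=\frac1N\sum_jT^{-1}p_jp_j^TT^{-1},\qquad R=J^{-1/2}T^{-1},\qquad y_j=Rp_j .
\]
\item Draw $L^2$ indices $j$ independently, with probabilities $|y_j|^2/(Nm)$. Record $y_j/|y_j|$ whenever $|y_j|\ge L^4/2$.
\item Repeat $\eta^{-12}$ times. Draw $z\sim\mathcal N(0,L^{-10}I_{2m})$. If $|z|\le L^{-3}/2$, compute the matrix $\hat H(z)$ of Eq.~(\ref{Hhat}). Symmetrize the real and imaginary parts of its $m\times m$ blocks $\hat H^{11},\hat H^{12},\hat H^{22}$. For each of these six matrices, record a unit eigenvector for every simple eigenvalue at distance at least $\gamma$ from the rest of the spectrum.
\item Go through the recorded vectors $\hat o$, discarding any whose inner product with one already kept exceeds $1/2$ in modulus. Output $T\hat o$ for those kept.
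\end{enumerate}

\subsection{Preprocessing in position and momentum}

Let $\sigma_i$ and $\tau_i$ be the root mean squares over $j$ of $(A^{-1}x_j)_i$ and $(A^Tp_j)_i$. Put $D_x=\diag(\sigma_i)$, $D_p=\diag(\tau_i)$ and $t_j=D_p^{-1}A^Tp_j$, with entries $t_{ij}$. These quantities appear only in the analysis. Call $j$ \emph{mixed} if $t_j$ is at distance more than $L^2$ from every coordinate axis.

The $\tau_i$ may differ by arbitrarily large factors and need not converge as $N$ grows. Nevertheless, Step 1 brings position and momentum into the same orthogonal frame.

\begin{mylem}\label{pre}
With probability at least $0.94$ there is an orthogonal matrix $O$, with columns $o_i$, such that for all $i$:
\begin{enumerate}
\item[(a)] $1/(12K)\le\sigma_i\le10\sqrt m$;
\item[(b)] $B_x=TAD_x$ and $B_p=RA^{-T}D_p$ are within $L^3N^{-1/2}$ of $O$ in norm;
\item[(c)] $\E\min(\Pi_i^2/\tau_i^2,N)\le L$, with $\tau_i$ held fixed;
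\item[(d)] the empirical and true laws of $|\Pi_i|$ differ by at most $L^{-9}$ on every interval;
\item[(e)] $\sum_{j\ \mathrm{mixed}}|t_j|^2\le100Nm^2L^{-4}$.
\end{enumerate}
\end{mylem}
In the rest of the analysis of Algorithm 1 we condition on such an outcome. A unit vector \emph{locates} source $i$ if its angle with $o_i$ has sine at most $1/L$.

Call source $i$ \emph{heavy} if the terms with $|t_{ij}|>L^4$ make up at least half of $\sum_jt_{ij}^2=N$. Single momentum outcomes point along such a source.

\begin{mylem}\label{heavy}
With probability at least $0.985$, every vector recorded in Step 2 locates a source, and every heavy source is located. A source that is not heavy satisfies
\begin{equation}\label{window}
\Pr\big[1/2\le|\Pi_i|/\tau_i\le L^4\big]\ge 1/(8L^8).
\end{equation}
\end{mylem}

\subsection{Evaluation of the phase-space Hessian}

For $z=(z',z'')\in\R^{2m}$ define
\[
\Xi(z)=\langle\psi|e^{i(z'\cdot TX+z''\cdot RP)}|\psi\rangle .
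\]
If $|z|\le L^{-3}$, estimate $\Xi(z)$ by $2N$ Hadamard tests, project the estimate onto the disc $|\Xi-1|\le1/2$, and let $\hat\ell(z)$ be its logarithm. Otherwise put $\hat\ell(z)=0$. With independent $g_l\sim\mathcal N(0,I_{2m})$, set
\begin{equation}\label{Hhat}
\hat H(z)=\frac1{N\varsigma^2}\sum_{l=1}^N\hat\ell(z+\varsigma g_l)\,(g_lg_l^T-I).
\end{equation}
This estimates a smoothed Hessian of $\log\Xi$. The smoothing is needed because $\Xi$ need not be differentiable.

Let $\ell_i(u,v)=\log\chi_i(u/\sigma_i,v/\tau_i)$ on the disc of radius $L^{-3}$, extended to $\R^2$ by nearest-point projection onto the disc. Let $\bar\ell_i$ be its convolution with $\mathcal N(0,\varsigma^2I_2)$, and let $\zeta_i(z)=(o_i\cdot z',o_i\cdot z'')$.

\begin{mylem}\label{hess}
The $\ell_i$ are well defined, $|\ell_i|\le1/m$, and $|\bar\ell_i-\ell_i|\le\eta/2$. For $|z|\le L^{-3}/2$ we have $\E\|\hat H(z)-H(z)\|_F\le\eta^{17}$, where $H(z)$ has blocks
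\[
H^{ab}(z)=O\,\diag\big((\partial_a\partial_b\bar\ell_i)(\zeta_i(z))\big)\,O^T,\qquad a,b\in\{1,2\}.
\]
\end{mylem}

Step 3 therefore finds source $i$ provided that $\ell_i$ is not nearly quadratic. The next lemma is the central step. It has no analogue for classical characteristic functions.

\begin{mylem}[Rigidity]\label{rigid}
There is a constant $C_1$ with the following property. Let $f$ have mean $0$, variance $1$, height $K$ and $\Delta(f)\ge\Delta$, and let $\chi$ be the Weyl characteristic function of $\sqrt f$. For all $0<r\le1$, $\mu\in\R$, $0<\lambda_1\le2$ and $\lambda_2>0$,
\[
\sup_{|t|\le r}\Big|e^{-i\mu t_1}\chi(t_1/\lambda_1,t_2/\lambda_2)-e^{-|t|^2/2}\Big|>\Big(\frac{r\Delta}{2K}\Big)^{C_1K^2}.
\]
\end{mylem}
Positivity of $\sqrt f$ rules out a large momentum width $\lambda_2$, and purity rules out the remaining widths.

\begin{mylem}\label{nonq}
If source $i$ is not heavy and $\Delta(f_i)\ge\Delta$, then no complex polynomial of degree at most two is uniformly within $\eta$ of $\ell_i$ on the disc of radius $L^{-5}$.
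\end{mylem}

\subsection{Sources of unbounded height}

For Theorem~\ref{t2} we use a symmetry of $\Psi=\psi\otimes\psi$. Write its arguments in terms of $y=(x+x')/\sqrt2$ and $d=(x-x')/\sqrt2$. For vectors with $w^Ta=1$, let $U_{a,w}$ be the unitary induced by the reflection $d\mapsto(I-2aw^T)d$.

If $a$ is a column of $A$ and $w^T$ is the corresponding row of $A^{-1}$, then $U_{a,w}$ exchanges one source between the copies, so it fixes $\Psi$. Exponentially many candidate reflections can be tested with polynomially many copies. The difficulty is to exclude false symmetries without any regularity. This is done by the following stable Darmois--Skitovich theorem.

\begin{mylem}[Stability]\label{DS}
Let $\psi=\phi\otimes\psi'$ with unit vectors $\phi\in L^2(\R)$ and $\psi'\in L^2(\R^{m-1})$. Suppose that $w^Ta=1$, $0<\theta\le a_1w_1\le1-\theta$ and $\|U_{a,w}\Psi-\Psi\|\le\delta$. Then some pure Gaussian state $g$ has $|\langle g|\phi\rangle|^2\ge1-C\delta/\sqrt\theta$.
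\end{mylem}

\section{Comparison with classical input}\label{s4}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $g$ be the standard normal density and $\delta\le1/30$. Split each cell $\{j\delta\le|s|<(j+1)\delta\}$ into an inner and an outer half of equal Gaussian mass. Choose one half of each cell at random, and let $E$ be their union. Take two sources with densities $f=2g1_E$, for independent choices of $E$. Mix them by the identity or by the rotation through $\pi/4$.

Each source is symmetric and can be coupled to a standard normal variable within $\delta$. Its standard deviation thus lies in $[1-\delta,1+\delta]$, and we absorb it into $A$. The standardized density is below $1$, and its fourth moment is at most $6/(1-\delta)^4<8$.

Let $g'$ be any Gaussian density, at total variation distance $e$ from $f$. The distribution functions of $g$ and $g'$ differ by at most $e+\delta$. The set $\{g>g'\}$ is an interval or the complement of one, so $g$ and $g'$ are at total variation distance at most $2(e+\delta)$. As $f$ and $g$ are at distance $1/2$, we get $1/2\le3e+2\delta$. Hence $e\ge1/7$ and $\Delta(f)\ge1/50$.

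Choose a square outside which $\psi$ has norm at most $\xi/4$. Inside it, $\psi$ is bounded, and uniformly Lipschitz between $O_\xi(1/\delta)$ lines. A grid whose mesh is a small multiple of $\delta$ gives a $\xi$-accurate encoding, so we may take $\delta=C_\xi2^{-b}$.

Among $n$ samples, two values of the same source share a cell with probability at most $n^2\delta$. The cells have the same law as for Gaussian sources. Given distinct cells, so do the samples, after averaging over $E$. For either mixing matrix the data are therefore within $n^2\delta$ of $n$ standard Gaussian vectors. A $1/10$-separating vector is at an angle less than $\pi/8$ from a source axis, so it reveals which matrix was used. Success probability $0.6$ thus forces $2n^2\delta\ge0.2$. This proves (a).

Zhandry \cite{Zha} proved that $q$ quantum queries distinguish a table of independent samples from a table filled at random from a pool of $n$ independent samples with advantage $O(q^3/n)$. A $q$-query algorithm can thus be simulated from $O(q^3)$ classical samples, losing $0.05$ in success probability. This proves (b).
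\end{proof}

The last argument applies to every source distribution. For recovering the sources, the table oracle of Ref.~\cite{Xu} can reduce the number of accesses at most to the cube root of the classical sample complexity.

\section{Conclusion}\label{s5}

Quantum samples make ICA solvable under a quantitative form of the identifiability condition itself: distance from the Gaussians. For bounded height the algorithm takes polynomial time. For unbounded height and bounded kurtosis, the number of copies is polynomial in the number of qubits. Both guarantees are exponentially out of reach of classical samples.

The advantage belongs to the input model. By Theorem~\ref{t3}, quantum samples cannot in general be made from a few classical ones, so they must come from a coherent source or a state-preparation circuit. Our exponents are far from practical. It remains open whether the exponent $K^2$ is optimal, how fast the reflections of Theorem~\ref{t2} can be found, and what survives additive noise, which destroys the product structure of $\psi$.

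\appendix

\section{Error analysis}

\subsection{Proof of Lemma~\ref{pre}}

(a) By Eq.~(\ref{anti}), $\Pr[|s_i|>1/(8K)]\ge5/8$. Except with probability $me^{-cN}$, at least half the samples of each source are this large, which gives the lower bound. The upper bound fails with probability at most $0.01$, since $\E\sum_i\sigma_i^2=m$.

(b) Let $G_x$ and $G_p$ be the empirical second-moment matrices of $D_x^{-1}A^{-1}x_j$ and of $t_j$. Both have unit diagonal. For $i\ne k$, the empirical mean of $s_is_k$ has second moment $1/N$. The rows of $(t_{ij})$ are independent, their signs are uniform given their moduli, and $\E t_{ij}^2=1$ by exchangeability. So $\E(G_p)_{ik}^2=1/N$ as well. By Markov's inequality and (a), except with probability $0.02$,
\[
\|G_x-I\|_F,\ \|G_p-I\|_F\le e:=L^2N^{-1/2}.
\]
Write $F_x=G_x^{1/2}$, $F_p=G_p^{1/2}$ and $\Lambda=D_xD_p$. Since $B_xG_xB_x^T=I$, the matrix $O=B_xF_x$ is orthogonal, and $T^{-1}A^{-T}=OF_xD_x$. Take the polar decomposition $F_x\Lambda F_p=SU$, with $S$ positive and $U$ orthogonal. Then $J=OS^2O^T$ and $B_p=OUF_p^{-1}$.

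It remains to bound $Y=U-I$ independently of $\Lambda$, which we do as in Ref.~\cite{Li}. Subtracting $SF_x^{-1}=UF_p\Lambda$ from $SUF_p^{-1}=F_x\Lambda$ gives
\[
SY+Y\Lambda=E_2\Lambda-SE_1,\qquad \|E_1\|_F,\|E_2\|_F=O(e).
\]
Use an eigenbasis of $S$ for the rows and one of $\Lambda$ for the columns. Each entry of $Y$ is then a convex combination of the corresponding entries of $E_2$ and $-E_1$. Hence $\|Y\|_F=O(e)$, and (b) follows.

(c) For a fresh $\Pi_i$, exchangeability gives $\E[\Pi_i^2/(\Pi_i^2+N\tau_i^2)]=1/(N+1)$. The quantity in (c) therefore has mean at most $2$ over $\tau_i$. Its sum over $i$ exceeds $200m\le L$ with probability at most $0.01$.

(d) By the Dvoretzky--Kiefer--Wolfowitz inequality, this fails with probability at most $2me^{-cNL^{-18}}$.

(e) The squared distance of $t_j$ from axis $i$ is independent of $t_{ij}$ and has mean less than $m$. Thus $\E[t_{ij}^21_{j\ \mathrm{mixed}}]\le mL^{-4}$. Summing over $i,j$ shows that (e) fails with probability at most $0.01$. \qed

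\subsection{Proof of Lemma~\ref{heavy}}

Since $y_j=B_pt_j$, the numbers $|y_j|^2$ and $|t_j|^2$ agree within a factor $2$. By (e), some drawn index is mixed with probability at most $200mL^{-2}\le0.01$. If $j$ is not mixed and $|y_j|\ge L^4/2$, then $t_j$ makes an angle $O(L^{-2})$ with an axis. By (b), $y_j/|y_j|$ locates that source.

If source $i$ is heavy, each draw has $|t_{ij}|>L^4$ with probability at least $1/(4m)$. Every heavy source receives such a draw except with probability $me^{-L^2/4m}$. Such a draw is recorded, and locates $i$ unless it is mixed.

If $i$ is not heavy, the terms with $1/2\le|t_{ij}|\le L^4$ contribute at least $N/4$ to $\sum_jt_{ij}^2$. There are at least $N/(4L^8)$ of them, and (d) gives Eq.~(\ref{window}). \qed

\subsection{Proof of Lemma~\ref{hess}}

By Eq.~(\ref{chi}), the bound $2|x|\le|x-v/2|+|x+v/2|$ and Cauchy--Schwarz, $\chi_i$ is $1$-Lipschitz in $u$. Changing $v$ by $e$ changes $\chi_i$ by at most
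\[
2\|\phi_i(\cdot+e/2)-\phi_i\|\le2\big(\E\min(e^2\Pi_i^2/4,4)\big)^{1/2}.
\]
By (a) and (c), the function $\tilde\chi_i(u,v)=\chi_i(u/\sigma_i,v/\tau_i)$ therefore satisfies
\begin{equation}\label{lip}
|\tilde\chi_i(\zeta)-\tilde\chi_i(\zeta')|\le2L\big(|\zeta-\zeta'|+N^{-1/2}\big).
\end{equation}
In particular $|\tilde\chi_i-1|\le4L^{-2}$ on the disc of radius $L^{-3}$. So $|\ell_i|\le1/m$, and $\ell_i$ obeys Eq.~(\ref{lip}) with $3L$ in place of $2L$. This gives $|\bar\ell_i-\ell_i|\le\eta/2$.

In source coordinates, $\Xi(z)=\prod_i\tilde\chi_i\big((B_x^Tz')_i,(B_p^Tz'')_i\big)$. Put $\mathcal L(z)=\sum_i\ell_i(\zeta_i(z))$. For $|z|\le L^{-3}$, property (b) and Eq.~(\ref{lip}) give $|\log\Xi(z)-\mathcal L(z)|\le2L^2N^{-1/2}$. The Hadamard tests add an expected error $O(N^{-1/2})$.

For $g\sim\mathcal N(0,I_{2m})$, each $\zeta_i(g)$ is standard normal in $\R^2$. Gaussian integration by parts yields
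\[
H(z)=\nabla^2\,\E\mathcal L(z+\varsigma g)=\varsigma^{-2}\,\E[\mathcal L(z+\varsigma g)(gg^T-I)].
\]
We have $|\mathcal L|\le1$, $\E\|gg^T-I\|_F^2=O(m^2)$ and $\Pr[\varsigma|g|>L^{-3}/2]\le1/N$. The evaluation, sampling and truncation errors in Eq.~(\ref{Hhat}) thus have total expectation $O(mL^2\varsigma^{-2}N^{-1/2})\le L^8\eta^{18}\le\eta^{17}$. \qed

\section{Proofs of conclusions}

\subsection{Proof of Lemma~\ref{rigid}}

Let $\phi=\sqrt f$, with momentum $\Pi$. Let $k$ be the least odd integer above $C'K^2$, for a large constant $C'$, and put $h=r\Delta/k^2$. It suffices to derive a contradiction from the assumption that the supremum is at most $h^{4k}$. Below, $G$ is a standard normal variable, and we use $\E G^{2k}\le(2k)^k$.

\emph{Step 1: positivity bounds the momentum width.} The function $(1-|p|)_+$ has a nonnegative Fourier transform, and $\phi\ge0$. Hence
\begin{equation}\label{pos}
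\Pr[|\Pi|\le1]\ge\frac1{2\pi}\iint\phi(x)\phi(y)\frac{\sin^2((x-y)/2)}{((x-y)/2)^2}\,dx\,dy\ge c\Big(\int_{-2}^2\phi\Big)^2\ge\frac cK .
\end{equation}
The last inequality holds because $\{|x|\le2,\ f(x)\le K\}$ has probability at least $5/8$.

Let $p(y)=T_k(y)/(ky)$, with $T_k$ the Chebyshev polynomial. Then $|p|\ge1/2$ for $|y|\le1/k$, $|p|\le\min(1,1/|ky|)$ for $|y|\le1$, and $|p|\le|2y|^k$ otherwise. Its coefficients have total modulus at most $3^k$. Put
\[
\Theta(z)=p\Big(\frac{\sin hz}{4\sqrt k\,h}\Big)^2 .
\]
This trigonometric polynomial has frequencies at most $2kh\le r$ and coefficients of total modulus at most $h^{-2k}$. So $\E\Theta(\Pi/\lambda_2)\le\E\Theta(G)+h^{2k}$.

For $|z|\le4\sqrt k$ we have $\Theta(z)\le\min(1,64/(kz^2))$, and otherwise $\Theta(z)\le(z^2/4k)^k$. Thus $\E\Theta(G)\le C/\sqrt k$. Since $\Theta\ge1/4$ for $|z|\le4/\sqrt k$,
\[
\Pr\big[|\Pi|\le4\lambda_2/\sqrt k\big]\le C/\sqrt k .
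\]
For large $C'$, comparison with Eq.~(\ref{pos}) forces $\lambda_2\le\sqrt k/4$. Hence $\nu:=\lambda_1\lambda_2\le\sqrt k/2$.

\emph{Step 2: truncation of the photon number.} Translate and dilate $\phi$, which preserves $\Delta(f)$, so that
\begin{equation}\label{th}
|\chi(z)-e^{-\nu|z|^2/2}|\le h^{4k}\qquad\text{for }|z|\le r/\sqrt\nu .
\end{equation}
Expand $\phi=\sum c_n|n\rangle$ in the Fock basis. The heterodyne outcome $W\in\R^2$ has characteristic function $\chi(z)e^{-|z|^2/4}$. For $Z=W_j/\sqrt{\nu+1/2}$ and $0\le t\le h$, Eq.~(\ref{th}) gives $\E\sin^{2k}(tZ)\le(2kh^2)^k+h^{4k}$. If $|Z|\ge1/h$, the average of $\sin^2(tZ)$ over $t\in[0,h]$ is at least $1/4$. By Jensen's inequality, $\Pr[|Z|\ge1/h]\le2h^k$.

The law of $|W|^2/2$ is the mixture of the laws $\mathrm{Gamma}(n+1)$ with weights $|c_n|^2$, and the median of $\mathrm{Gamma}(n+1)$ exceeds $n$. With $n_0=(\nu+1/2)/h^2\le h^{-3}$ we get
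\begin{equation}\label{tail}
\sum_{n\ge n_0}|c_n|^2\le2\Pr[|W|^2\ge2n_0]\le8h^k .
\end{equation}
From now on set these coefficients to zero, and write $\langle\cdot\rangle$ for expectations in the truncated vector.

\emph{Step 3: the moments are nearly thermal.} Let $\bar n=\nu-1/2$ and let $\hat a$ be the annihilation operator. Consider the entire function
\[
F=\langle e^{\alpha\hat a^\dagger}e^{\alpha'\hat a}\rangle-e^{\bar n\alpha\alpha'},\qquad \alpha=\frac{\omega_1+i\omega_2}{\sqrt{n_0}},\quad\alpha'=\frac{-\omega_1+i\omega_2}{\sqrt{n_0}} .
\]
Since $|\langle\hat a^{\dagger j}\hat a^l\rangle|\le n_0^{(j+l)/2}$, we have $|F|\le C$ for complex $|\omega_1|,|\omega_2|\le3$. For real $\omega_1,\omega_2\in[-1,1]$, the operator in $F$ is $e^{|\alpha|^2/2}$ times a Weyl operator with $|z|^2=2|\alpha|^2\le r^2/\nu$. There Eqs.~(\ref{th}) and (\ref{tail}) give $|F|\le Ch^{k/2}$.

The two-constants theorem, applied in each variable in turn, gives $|F|\le Ch^{ck}$ for complex $|\omega_1|,|\omega_2|\le1$. This region contains $|\alpha|,|\alpha'|\le n_0^{-1/2}$. By Cauchy's estimate,
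\begin{equation}\label{mom}
\big|\langle\hat a^{\dagger j}\hat a^l\rangle-\delta_{jl}\,j!\,\bar n^j\big|\le C\,j!\,l!\,h^{ck-3(j+l)/2}.
\end{equation}
If $\bar n\le\Delta/2$, the case $j=l=1$ and Eq.~(\ref{tail}) give $1-|c_0|^2<\Delta$. This contradicts $\Delta(f)\ge\Delta$. So $\Delta/2<\bar n\le\sqrt k$.

\emph{Step 4: a pure state cannot have these moments.} Put $\theta=\bar n/(1+\bar n)$ and $p_n=(1-\theta)\theta^n$. The thermal state $\sum p_n|n\rangle\langle n|$ has exactly the moments $\delta_{jl}j!\bar n^j$. We first construct a real polynomial $M$ of degree $D=O(\sqrt k\log k)$ with
\begin{equation}\label{M}
M(0)=1,\qquad \sum_{n\ge1}n(n+1)\theta^nM(n)^2\le\frac1{10},\qquad M(n)^2\le2^{n+1}.
\end{equation}
Let $\vartheta=(1+\theta)/2$. The Meixner polynomials $M_j(n)=M_j(n;1,\vartheta)$ satisfy $M_j(0)=1$ and $\sum_n\vartheta^nM_j(n)M_l(n)=\delta_{jl}\vartheta^{-j}/(1-\vartheta)$ \cite{KLS}. Take $M=\sum_{j\le D}\vartheta^jM_j/\sum_{j\le D}\vartheta^j$. Then
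\[
\sum_{n\ge1}\vartheta^nM(n)^2=\frac{\vartheta^{D+1}}{1-\vartheta^{D+1}} .
\]
As $n(n+1)(\theta/\vartheta)^n\le16(1+\bar n)^3$, Eq.~(\ref{M}) holds with $D=O((1+\bar n)\log(2+\bar n))$.

Let $Q(n)$ be $M(n)^2$ or $nM(n)^2$, and let $\hat n=\hat a^\dagger\hat a$. Newton's formula reads $Q(\hat n)=\sum_jQ_j\hat a^{\dagger j}\hat a^j/j!$, where the forward differences $Q_j$ at $0$ are at most $C^D$ in modulus by Eq.~(\ref{M}). By Eq.~(\ref{mom}), the expectations of $Q(\hat n)$, $\hat a^\dagger Q(\hat n)\hat a$ and $Q(\hat n)\hat a$ differ from their thermal values by at most
\[
h^{ck-CD}\le h^2\le\theta p_0/10 .
\]
Here we used that $D/k$ is small for large $C'$.

Define the sequences $b_n=M(n)c_n$ and $b'_n=M(n)\sqrt{n+1}\,c_{n+1}$. The first two expectations and Eq.~(\ref{M}) give
\[
\|b\|^2\ge0.9p_0,\qquad\sum_{n\ge1}|b_n|^2\le0.2p_0,\qquad\|b'\|^2\ge0.9\,\theta p_0,\qquad\sum_{n\ge1}|b'_n|^2\le0.2\,\theta p_0 .
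\]
Both sequences are concentrated at $n=0$, so $|\langle b,b'\rangle|\ge(0.7-0.2)\sqrt\theta\,p_0$. But $\langle b,b'\rangle=\langle M(\hat n)^2\hat a\rangle$ has thermal value $0$, so its modulus is at most $\theta p_0/10$. This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{nonq}}

Suppose that such a polynomial exists. By Eq.~(\ref{chi}), $\ell_i$ is even in $v$, $\ell_i(-\zeta)=\overline{\ell_i(\zeta)}$, and $\ell_i(0)=0$. Averaging the polynomial over these symmetries and dropping its constant term, we obtain real $\mu,\alpha,\beta$ with
\[
|\ell_i(u,v)-i\mu u+(\alpha u^2+\beta v^2)/2|\le2\eta\qquad\text{for }|(u,v)|\le L^{-5}.
\]
We use $1-\cos t\ge t^2/3$ for $|t|\le1$. Eq.~(\ref{window}) gives $\ell_i(0,L^{-5})\le-L^{-18}/96$, so $\beta\ge L^{-10}$.

Let $s_i'$ be an independent copy of $s_i$. By Eq.~(\ref{anti}) and Chebyshev's inequality, $1/(8K)\le|s_i-s_i'|\le4$ with probability at least $1/2$. At $u=L^{-5}/\sigma_i$ this gives
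\[
1-u^2\le|\chi_i(u,0)|^2\le1-u^2/(384K^2).
\]
Hence $1/(400K^2)\le\alpha\sigma_i^2\le4$, and in particular $\alpha\ge L^{-10}$.

Take $\lambda_1=\sigma_i\sqrt\alpha$, $\lambda_2=\tau_i\sqrt\beta$, $r=L^{-10}$ and the shift $\mu/\sqrt\alpha$. The supremum in Lemma~\ref{rigid} is then at most $3\eta$, while the lemma says that it exceeds $L^{-11C_1K^2}$. This is impossible for large $C_2$. \qed

\subsection{Proof of Theorem~\ref{t1}}

By Lemma~\ref{hess} and Markov's inequality, with probability $0.99$ all matrices in Step 3 have error at most $\eta^2$. The exact matrices are diagonal in the basis $o_i$. By Weyl's inequality, an eigenvalue used in Step 3 is at distance at least $\gamma-\eta^2$ from all exact eigenvalues but one. The angle between its eigenvector and the corresponding $o_i$ thus has sine at most $\eta^2/(\gamma-\eta^2)\le1/L$. So every recorded vector locates a source.

Let source $i$ be as in Lemma~\ref{nonq}. By that lemma, Lemma~\ref{hess} and Taylor's theorem, the real or imaginary part of some $\partial_a\partial_b\bar\ell_i$ varies by at least $\eta$ on the disc of radius $L^{-5}$. Call this function $h_i$, and let $h_j$ be the same derivative for source $j$. Since $|\ell_i|\le1$, the function $h_i$ is $C\varsigma^{-3}$-Lipschitz.

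In one round the $\zeta_j(z)$ are independent with law $\mathcal N(0,L^{-10}I_2)$. With probability at least $1/2$, $\sum_{j\ne i}|\zeta_j|^2\le4mL^{-10}$. Fix such values. The range of $h_i$ on the disc contains an interval of length $10m\gamma$. At some point of the disc, $h_i$ is therefore at distance at least $3\gamma$ from all $h_j(\zeta_j)$, $j\ne i$. Within $\eta^5$ of that point the distance is at least $2\gamma$, and $\zeta_i$ lands there with probability at least $\eta^{10}$. In that event $|z|\le L^{-3}/2$ and source $i$ is located. The chance that some such source is missed in all rounds is at most $me^{-1/\eta}$.

With Lemmas~\ref{pre} and \ref{heavy}, it follows that with probability at least $0.9$ all recorded vectors locate sources and all required sources are located. Step 4 keeps one vector per located source. If $\hat o$ locates $i$, then
\[
A^TT\hat o=D_x^{-1}B_x^T\hat o=D_x^{-1}\big(\pm e_i+O(1/L)\big).
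\]
By (a), its angle with axis $i$ has sine $O(K\sqrt m/L)\le\epsilon$. The algorithm uses at most $2N+2N^2\eta^{-12}=L^{O(K^2)}$ copies, and $L^{O(K^2)}$ operations. \qed

\subsection{Proof of Lemma~\ref{DS}}

\emph{Step 1: reduction to a large angle.} Rescale $a$ and $w$ reciprocally, and change the last $m-1$ coordinates linearly, so that $a=w=(\cos\alpha,\sin\alpha,0,\dots)$ with $\cos^2\alpha=a_1w_1$. Write $V_\alpha$ for this reflection of $d$. The reflection $V_0$ fixes $\Psi$ exactly, and $V_{n\alpha}=(V_\alpha V_0)^nV_0$.

For some $n\le\theta^{-1/2}$, the distance from $n\alpha$ to $\frac\pi2\mathbb Z$ is at least $\pi/8$. Replace $\alpha$ by $n\alpha$ and $\delta$ by $n\delta$. It now suffices to prove infidelity $O(\delta)$, and we may assume that $\delta$ is small. Put $p=\cos\alpha$ and $q=\sin\alpha$. Then $|p|,|q|\ge\sin(\pi/8)$ and $|\sin2\alpha|\ge1/\sqrt2$.

\emph{Step 2: a functional equation.} The expectation of $U_{a,w}$ is the purity of the mode along $a$. So $\psi$ is within $O(\delta)$ of a product of a state of that mode and a state of the others. Let $F_1,F_2$ be the squared moduli of the Weyl characteristic functions of modes $1$ and $2$. Uniformly in $z,z'\in\R^2$,
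\begin{equation}\label{KB}
F_1(pz-qz')\,F_2(qz+pz')=F_1(pz)F_2(qz)\,F_1(qz')F_2(pz')+O(\delta).
\end{equation}
Taking $(z,z')=(p\zeta,-q\zeta)$ or $(q\zeta,p\zeta)$ gives
\begin{equation}\label{rec}
F_j(\zeta)=F_j(p^2\zeta)\,F_j(q^2\zeta)\,F_{3-j}(pq\zeta)^2+O(\delta).
\end{equation}

Each $F_j$ is a classical characteristic function, since the Weyl operators at $(z,-z)$ on two copies form a commuting group. With $F=F_1F_2$, the function $\sqrt{1-F}$ is therefore subadditive. Also $\int F_1=2\pi$ by purity, so $F$ vanishes at infinity.

The set $B=\{z:F(tz)\ge0.99\text{ for }0\le t\le1\}$ is thus a compact symmetric neighborhood of $0$. Every point of its convex hull is a sum of three points of $B$, so $F\ge0.91$ there. By John's theorem, choose a Euclidean norm in which the hull lies between the discs of radii $1$ and $\sqrt2$.

For $|z|,|z'|\le1/2$ we can take logarithms in Eq.~(\ref{KB}). Apply the differences with steps $(t/p,0)$, $(0,-t/q)$ and $(pt,-qt)$. They remove every term except $\log F_1(pz-qz')$. So the third differences of $\log F_1$ are $O(\delta)$ on a disc of constant radius, and likewise for $\log F_2$.

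Whitney's inequality states that a continuous function on a disc whose third differences are at most $e$ is within $Ce$ of a quadratic polynomial \cite{DL}. As $F_j$ is even and $F_j(0)=1$, we get $-\log F_j=Q_j+O(\delta)$ on that disc, for quadratic forms $Q_j$. Eq.~(\ref{rec}) gives $Q_1=Q_2+O(\delta)$. Hence one positive semidefinite form $Q$ serves for both.

Let $E(\rho)=\max_j\sup_{|z|\le\rho}|F_j-e^{-Q}|$ and $\lambda=\cos^2(\pi/8)$. The function $e^{-Q}$ solves Eq.~(\ref{rec}) exactly, so $E(\rho/\lambda)\le4E(\rho)+C\delta$. Thus $E(\rho)=O(\delta)$ for every constant $\rho$.

On each ray, $F$ takes the value $0.99$ within distance $\sqrt2$. It follows that $Q(z)\ge c|z|^2$. Beyond a constant radius, the four Gaussian factors in Eq.~(\ref{rec}) are therefore at most $1/8$. There, as long as $E(\rho)\le1/8$, the recursion improves to
\[
E(\rho/\lambda)\le\max\{E(\rho),\ E(\rho)/16+C\delta\}.
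\]
By induction,
\begin{equation}\label{sup}
\sup_{\R^2}|F_1-e^{-Q}|=O(\delta).
\end{equation}
We now return to the canonical phase-space coordinates.

\emph{Step 3: the Gaussian is nearly pure.} Let $\varrho_1,\varrho_2$ be the reduced states of $\Psi$ on $d_1,d_2$. The rotation $V_\alpha V_0:(d_1,d_2)\mapsto(d_1',d_2')$ nearly fixes $\Psi$. The maps $(d_1,d_2)\mapsto(d_j',d_j)$ have Jacobian $|\sin2\alpha|$. By Cauchy--Schwarz for the integral kernels,
\[
1-\delta\le\Big|\iint\varrho_1(d_1',d_1)\,\varrho_2(d_2',d_2)\,\mathrm dd_1\,\mathrm dd_2\Big|\le\frac{\|\varrho_1\|_2\|\varrho_2\|_2}{|\sin2\alpha|}.
\]
The characteristic function of $\varrho_1$ is $F_1(z/\sqrt2)$. Hence $\frac1\pi\int F_1^2=\|\varrho_1\|_2^2\ge1/3$.

Apply a Gaussian unitary to $\phi$ so that $Q=\nu|z|^2$. This preserves the last bound. By Eq.~(\ref{sup}) and $\int F_1=2\pi$, we have $\int F_1^2\le\pi/\nu+O(\delta)$. So $\nu\le4$.

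For a pure state, Plancherel's formula shows that $F_1$ is its own symplectic Fourier transform. Thus $I(t)=\frac1{2\pi}\int F_1e^{-t|z|^2}$ satisfies $I(1)=I(1/4)/2$. By Eq.~(\ref{sup}), $I(t)=1/(2\nu+2t)+O(\delta/t)$. Together with $\nu\le4$, this gives $\nu=1/2+O(\delta)$.

\emph{Step 4: conclusion.} Let $\Omega$ be the component of $\phi\otimes\phi$ whose difference mode is in the vacuum. Then $\|\Omega\|^2=2I(1/2)=1-O(\delta)$. In terms of coherent states, $\|\Omega\|^2=\frac2\pi\int|\langle\beta|\phi\rangle|^4d^2\beta\le2\max_\beta|\langle\beta|\phi\rangle|^2$.

Displace $\phi=\sum c_n|n\rangle$ so that the maximum is at $\beta=0$. This does not affect the difference mode. Then $|c_0|^2\ge1/3$, and $c_1=0$ by stationarity. For some numbers $\omega_n$,
\[
\Omega=\sum_n\omega_n\sum_{j\le n}\binom nj^{1/2}|j,n-j\rangle,\qquad\|\Omega-\phi\otimes\phi\|^2=O(\delta).
\]
The terms $j=1$ give $\sum_nn|\omega_n|^2=O(\delta)$. The terms $j=0$ then give $|c_0|^2\sum_{n\ge1}|c_n|^2=O(\delta)$. So $|c_0|^2=1-O(\delta)$. \qed

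\subsection{Proof of Theorem~\ref{t2}}

Consider the pairs $(a,w)$ with $w^Ta=1$, $|w|=1$ and $|a|\le2^b$. They include the $m$ true symmetries. Take a net of mesh $c\xi^28^{-b}m^{-2}$ in this set. Its size $n$ satisfies $\log n=O(m(b+\log(m/\xi)))$.

Let $\tilde\Psi=\tilde\psi\otimes\tilde\psi$. The product of the reflections of a pair and of its nearest net point preserves measure. It moves each point of the cube by so little that all but a fraction $\xi^2/4$ of each cell stays in that cell. Passing to the net therefore changes $U_{a,w}\tilde\Psi$ by at most $\xi$.

Shadow tomography estimates the acceptance probabilities of $n$ two-outcome measurements in dimension $D$ to accuracy $e$, with probability $0.9$, from $\tilde O(e^{-4}\log^2n\log D)$ copies \cite{BO}. Apply it to $\tilde\Psi$ and the compressions of $(I+U_{a,w})/2$ to its $2mb$ qubits. This estimates every $\|U_{a,w}\tilde\Psi-\tilde\Psi\|^2$ within $\xi^2$, at the claimed cost.

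Accept a pair if its estimate is at most $26\xi^2$. Since $\|\tilde\Psi-\Psi\|\le2\xi$, the net point nearest each true symmetry is accepted. Every accepted pair has $\|U_{a,w}\Psi-\Psi\|\le10\xi$.

Express an accepted pair in source coordinates, normalized so that $|w|=1$, and let $V=I-2aw^T$. The vector $d$ has identity covariance, and its linear forms have kurtosis at most $\kappa$. The laws of $d$ and $Vd$ are within $10\xi$ in total variation. Coupling them and using Cauchy--Schwarz gives, for unit $v$,
\[
\big||V^Tv|^2-1\big|\le\sqrt{10\kappa\xi}\,\big(1+|V^Tv|^2\big).
\]
So $\|VV^T-I\|=O(\sqrt{\kappa\xi})$. Since $(VV^T-I)w=2(a-w)$, we get $|a-w|\le\theta:=\epsilon^2/(100m)$.

For a pure Gaussian state $g$, the function $|g|^2$ is a Gaussian density, so $|\langle g|\phi_i\rangle|^2\le1-\Delta(f_i)$. As $10C\xi/\sqrt\theta<\Delta$, Lemma~\ref{DS} shows that every source with $\Delta(f_i)\ge\Delta$ has $w_i^2<2\theta$ or $w_i^2>1-2\theta$. At most one source is exempt. Hence some $w_i^2\ge1-2m\theta$, and the pair $\epsilon$-separates that source.

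The coordinate-independent number $(w^Ta')(w'^Ta)$ exceeds $1/2$ exactly when two such pairs belong to the same source. It exceeds $1/2$ for a true symmetry and its nearest net point, so every source occurs. Use it to keep one accepted pair per source, and output the vectors $w$. \qed

\end{document}
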